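\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\title{Scaling Limits of Tensor Programs of Unbounded Size:\\
A Master Theorem Uniform in the Number of Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

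\begin{abstract}
The master theorem for tensor programs describes the infinite-width limit of a neural computation that reuses random matrices and their transposes.
It requires the program to stay fixed while the width $n$ grows, and its quantitative versions have constants that depend on the length of the program.
We remove this restriction.
For a Lipschitz program with any number of lines and any depth, empirical averages lie within $O(\Lambda (r/n)^{1/4})$ of their limits, where $\Lambda$ is a path norm and $r$ is the largest arity of a nonlinearity.
No rank condition is needed.
For smooth programs of polynomial growth with bounded depth, arity and coefficients, the error has the optimal order $n^{-1/2}$ and the bias has the optimal order $n^{-1}$, uniformly in the number of lines.
Discontinuous nonlinearities are allowed under a small-ball condition on the limit.
As consequences we obtain
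(1) simultaneous convergence of $\exp(n^c)$ observables;
(2) the feature-learning limit of deep networks, with an error independent of the dataset size and the input dimension;
(3) mean-field limits of weight-tied dynamics, with an error independent of the step size.
Counterexamples show that the conclusion can fail for arity $n^{1+\delta}$, for path norm $\sqrt n$, and for nonlinearities that are only bounded and measurable.
\end{abstract}

\section{Introduction}

A tensor program builds vectors from Gaussian inputs by linear combinations, coordinatewise nonlinearities, and multiplication by Gaussian matrices or their transposes.
The main result of \citet[Theorem 6.3]{Y19}, now called the master theorem, attaches a random variable $Z^y$ to every vector $y$ of a fixed program.
It states that the average of the coordinates of $y$ tends to $\E Z^y$ as the width grows.
Each training example and each time step costs some lines, so a fixed program models a network that is wide compared with its dataset and its running time.
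Yang left open the joint limit in which the program grows too, and singled out datasets as large as the width or larger \citep[Section 8]{Y19}.

We show that the number of lines plays no role once the total weight of the computation is controlled.
\begin{itemize}
\item We prove master theorems whose error bounds do not depend on the number of lines.
They cover Lipschitz programs of any depth (Theorem~\ref{thm:lip}), programs of polynomial growth and bounded depth (Theorem~\ref{thm:poly}), and programs with discontinuities (Theorems~\ref{thm:rough} and~\ref{thm:prefix}).
The proofs compare width $n$ with width $2n$ by an interpolation in the spirit of \citet{GT02}.
\item We exhibit three ways in which a growing program can escape its limit (Propositions~\ref{prop:sharp} and~\ref{prop:borel}).
In particular, the largest admissible arity is $n^{1+o(1)}$.
\end{itemize}
The next section describes earlier work and states the corollaries informally.
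Precise versions and all proofs are in the appendix.

\section{Related Works and Our Corollaries}

Comments on our own results are marked with $\bigstar$.

\subsection{Master Theorems and Finite-Width Errors}

\citet{Y19} assumed that certain ranks converge.
\citet{Y20} removed this assumption and also treated programs that compute scalars.
\citet{GY22} extended the theorem to non-Gaussian matrices for smooth nonlinearities.

The closest quantitative results are recent.
\citet{AMT26} prove a Wasserstein bound of order $n^{-1/2}$ for Lipschitz programs without transposes.
\citet{M26} extends it to backward passes, assuming a lower bound on the eigenvalues of the limiting Gram matrices.
\citet{WBGMW26} prove a central limit theorem for smooth programs in which no computed scalar enters a matrix product.
In these theorems the program is fixed, or the constants depend on its number of lines.
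\citet{WAG26} point out that such constants obstruct statements about growing sets of inputs.
We know of no earlier master theorem that is uniform in the size of the program.

\begin{cor}[Many observables, informal]
For pseudo-Lipschitz programs of any size with bounded depth, arity and coefficients, the master theorem holds almost surely for $\exp(n^c)$ observables at once.
See Corollary~\ref{cor:many}.
\end{cor}

\subsection{Training on Large Datasets}

\citet{YH21} derived the feature-learning ($\mu$P) limit of deep networks from the master theorem, for a fixed amount of data.
Error bounds uniform over a fixed compact set of inputs appear in \citet{MUP26}.
Finite-width corrections were computed heuristically by \citet{BP23}.
For networks with one hidden layer, which have no large random matrix, \citet{MMM19} proved dimension-free bounds.

\begin{cor}[Any amount of data, informal]
Train a smooth multilayer perceptron of width $n$ in $\mu$P for a fixed number of steps.
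Its output at a given input is within $O(n^{-1/2})$ of the infinite-width output, and its mean is within $O(n^{-1})$.
The constants do not depend on the dataset size, the batch size, the input dimension, or the conditioning of the data.
See Corollary~\ref{cor:train}.
\end{cor}

$\bigstar$ The same corollary treats ReLU under a small-ball condition.
With bounded activations and clipped backward signals, it also allows any number of steps at a fixed training time.

\subsection{Long Computations}

For approximate message passing (AMP), \citet{RV18} justify state evolution for $o(\log n/\log\log n)$ iterations, and \citet{LW22} reach polynomially many iterations in particular spiked models.
\citet{CCM21} obtain continuous-time limits by sending the dimension to infinity before the step size to zero.
For gradient descent on finitely many inputs in the kernel regime, \citet{M26} has a bound in probability that is uniform in the step size.

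\begin{cor}[Any step size, informal]
The Lipschitz dynamics $x^{t+1}=x^t+\eta\,\phi(x^t,Wx^t,W^\top x^t)$ follows its mean-field limit for $T$ steps whenever $\eta T\le c\log n$, however large $T$ is.
See Corollary~\ref{cor:flow}.
\end{cor}

\subsection{Other Works}

We borrow several ideas.
\citet{GT02} interpolated between a spin glass and two independent subsystems.
\citet{CGP22} and \citet{BBvH23} compare Gaussian matrices with their free limits by interpolation.
\citet{CL21} and \citet{GY22} interpolate between entry distributions at a fixed dimension, for AMP and tensor programs respectively.
Path norms come from the study of network capacity \citep{NTS15}.
Limit matrices are viewed as operators on random variables in \citet{YL23}.
Writing a trace as a program with an extra Gaussian input is a device of \citet{Y19}.

\section{Tensor Programs}

Every vector belongs to a \emph{dimension class} $c$ and has $n_c$ coordinates.
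There are finitely many input matrices $W$, each with a row class and a column class, which may coincide.
The letter $A$ stands for some $W$ or $W^\top$, and $\av{z}$ is the average of the coordinates of $z$.
A \emph{program} is a finite list of lines.
Each line defines a vector, or \emph{var}, $x$ from earlier vars of compatible classes.
\begin{description}
\item[VecIn] $x$ is an input.
\item[MatMul] $x:=Az$.
\item[LinComb] $x:=\sum_{j=1}^m a_jz^j$, with deterministic $a_j\in\R$ and any $m$.
\item[Nonlin] $x:=\phi(z^1,\dots,z^k)$ coordinatewise, with $\phi$ Borel and polynomially bounded. We call $k$ the \emph{arity}.
\item[Mean] $x:=\av{z}\one$, where $x$ may belong to any class.
\end{description}
This is the extended syntax of \citet{Y19}, together with the scalars of \citet{Y20}, which we store as constant vectors.
The \emph{depth} of a var is the number of lines in the longest chain of dependencies ending in it.
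The depth of a program is the largest depth of its vars.
A test function is one more Nonlin line, so it suffices to study $\av{y}$ for a var $y$.

\subsection{Examples}

A gradient averaged over $m$ examples, a pooling layer over $m$ pixels, and a Riemann sum over $m$ small time steps each need at least $m$ lines.
In all three cases the lines are merged by one LinComb with $\sum_j|a_j|=O(1)$.
Appendix~\ref{app:conseq} writes out the program for training a network.

\subsection{Setup}

Throughout, $n\ge16$ and $n\le n_c\le\varrho n$ for all $c$.
The matrices are independent, and $W$ has iid $N(0,s_W^2)$ entries with $s_W>0$.
For $A\in\{W,W^\top\}$ put
\[
s_A=s_W,\qquad \sigma_A^2=s_A^2\times(\text{number of columns of }A),\qquad b_A=\sigma_A+\sigma_{A^\top}.
\]
Within a class, the coordinate slices of the inputs are iid copies of a Gaussian vector $(Z^x)_x$, with any mean and any covariance.
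Inputs of different classes are independent of each other and of the matrices.

We define the limit in a way that does not refer to the order of the lines.
For each class $c$, let $\Omega_c$ be a product space carrying its vector $(Z^x)_x$ and, for every $A$ with row class $c$, an independent sequence $(g_{A,i})_{i\ge1}$ of iid standard Gaussians.
Here $W$ and $W^\top$ get separate sequences.
If $A$ has column class $c'$, let $U_A:L^2(\Omega_{c'})\to L^2(\Omega_c)$ be the isometry that sends the $i$th element of a fixed orthonormal basis to $g_{A,i}$.

\begin{defn}
The limit variable of a MatMul line is
\begin{equation}\label{eq:limit}
Z^{Az}=\Big(\sigma_AU_A+\frac{\sigma_A^2}{\sigma_{A^\top}}U_{A^\top}^*\Big)Z^z .
\end{equation}
For LinComb, Nonlin and Mean lines it is $\sum_ja_jZ^{z^j}$, $\phi(Z^{z^1},\dots,Z^{z^k})$ and $\E Z^z$, respectively.
\end{defn}

By Lemma~\ref{lem:agree}, this is the limit given by the detransposition of \citet{Y19}, evaluated at the actual variances and dimension ratios of the program.
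We use the following theorem for fixed programs.

\begin{fact}[{\citealp[Theorems 2.10 and E.15]{Y20}}]\label{fact:fixed}
Fix a program with all dimensions equal to $n$, and fix the $\sigma_W$ and the law of the input slices.
Suppose that all nonlinearities are pseudo-Lipschitz, or that there are no Mean lines.
Then $\av{y}\to\E Z^y$ almost surely as $n\to\infty$, for every var $y$.
\end{fact}

\paragraph{Notation}
We write $|x|$ for the Euclidean norm, $|x|_N=|x|/\sqrt N$, $\|A\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.
The coordinatewise product is $\odot$.

\section{Lipschitz Programs}

A program is \emph{Lipschitz} if each of its nonlinearities comes with constants $L_j$ such that $|\phi(\zeta)-\phi(\zeta')|\le\sum_jL_j|\zeta_j-\zeta'_j|$.

\begin{defn}
The \emph{path norm} of an input $x$ is $\Lambda(x)=\|Z^x\|_2$. For the other lines it is
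\begin{align*}
\Lambda(Az)&=6b_A\Lambda(z), &
\Lambda\Big(\sum_ja_jz^j\Big)&=\sum_j|a_j|\Lambda(z^j),\\
\Lambda(\av{z}\one)&=2\sqrt\varrho\,\Lambda(z), &
\Lambda\big(\phi(z^1,\dots,z^k)\big)&=|\phi(0)|+2\sum_jL_j\Lambda(z^j).
\end{align*}
\end{defn}

Let $\cG$ be the event that $\|W\|\le3b_W$ for every $W$.
If there are $M$ matrices, then $\Pr(\cG^c)\le Me^{-8n}$.

\begin{thm}\label{thm:lip}
There is a constant $C$, depending only on $\varrho$, with the following property.
Let $y$ be a var of a Lipschitz program whose arities are at most $r$.
Then for $2\le p\le\sqrt n$,
\[
\big\|\,1_{\cG}\,(\av{y}-\E Z^y)\big\|_p\le C\Lambda(y)\left[\Big(\frac rn\Big)^{1/4}+\sqrt{\frac pn}\,\right].
\]
The factor $1_\cG$ may be dropped if the depth is at most $\sqrt n$.
If moreover every nonlinearity $\phi:\R^k\to\R$ is differentiable with
\begin{equation}\label{eq:curv}
|\partial_j\phi(\zeta)-\partial_j\phi(\zeta')|\le\kappa L_j|\zeta-\zeta'|/\sqrt k\qquad\text{for all }j,\zeta,\zeta',
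\end{equation}
then $(r/n)^{1/4}$ may be replaced by $\kappa\max_x\Lambda(x)/\sqrt n$.
\end{thm}

\paragraph{Discussion}
The theorem applies when one matrix multiplies far more than $n$ vectors.
The Gram matrix of those vectors is then singular even if its limit is the identity, so rank convergence is false.
Some restriction on the path norm and on the arity is necessary.

\begin{prop}\label{prop:sharp}
Each of the following occurs for a sequence of Lipschitz programs of bounded depth with one $n\times n$ matrix and $\sigma_W=1$.
\begin{enumerate}
\item The arity is $1$, $\Lambda(y)=O(\sqrt n)$, and $\av{y}-\E Z^y\to\sqrt2/\pi$ in probability.
Here the inputs are standard Gaussian and the nonlinearities are fixed.
For any given $q>1$, the LinComb coefficients can be taken to satisfy $\sum_j|a_j|^q\le1$.
\item For any given $\delta>0$: the arity is at most $n^{1+\delta}$, $\Lambda(y)=O(1)$, $\Pr(\av{y}=0)\to1$, and $\liminf\E Z^y>0$.
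\end{enumerate}
\end{prop}

Thus, at bounded path norm, the master theorem holds for arity $o(n)$ and can fail for arity $n^{1+\delta}$.
Also, the $\ell^1$ norm of the coefficients cannot be replaced by any $\ell^q$ norm with $q>1$.

\section{Programs with Polynomial Growth}

Backpropagation multiplies vars together, so it is not Lipschitz.
We treat such programs at bounded depth.

\begin{defn}
Let $d,B\ge2$.
A \emph{$(d,B)$-program} has depth and arities at most $d$, and satisfies $\|Z^x\|_2\le B$ for each input, $\sigma_A\le B$ for each $A$, and $\sum_j|a_j|\le B$ for each LinComb.
It is \emph{pseudo-Lipschitz} if every nonlinearity satisfies
\[
|\phi(0)|\le B,\qquad|\phi(\zeta)-\phi(\zeta')|\le B(1+|\zeta|+|\zeta'|)^d|\zeta-\zeta'|.
\]
It has \emph{order $k$} if every nonlinearity is $C^k$ and its partial derivatives of orders $0,\dots,k$ are bounded by $B(1+|\zeta|)^d$.
\end{defn}

The numbers of lines, inputs, matrices and classes are unrestricted.

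\begin{thm}\label{thm:poly}
There is a constant $C$, depending only on $d$ and $\varrho$, such that the following hold for every var $y$ of a $(d,B)$-program and every $p\ge2$.
\begin{enumerate}
\item[(a)] If the program is pseudo-Lipschitz, then $\|\av{y}-\E Z^y\|_p\le(Bp\log n)^Cn^{-1/4}$.
\item[(b)] If the program has order $4$, then
\[
\|\av{y}-\E Z^y\|_p\le\frac{(Bp)^C}{\sqrt n},\qquad|\E\av{y}-\E Z^y|\le\frac{B^C}{n}.
\]
\end{enumerate}
\end{thm}

Both rates in (b) are optimal, even for programs with three lines.
Let $v$ be a standard Gaussian input and let $W$ be $n\times n$ with $\sigma_W=1$.
Then $\|\av v\|_2=n^{-1/2}$, and the coordinatewise power $y=(Wv)^4$ has $\E\av{y}-\E Z^y=6/n$.

\section{Programs with Discontinuities}

For a fixed program without Mean lines, no continuity is needed.
This is no longer true when the program grows.

\begin{prop}\label{prop:borel}
There is a sequence of $(6,2)$-programs without transposes or Mean lines, whose nonlinearities are Borel maps $\R\to[0,1]$, such that $\Pr(\av{y}=1)\to1$ while $\E Z^y<1/2$.
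The argument of every nonlinearity has a Gaussian limit of variance at least $1$.
\end{prop}

We give two positive results.
The first allows any number of discontinuous lines, provided that the limit rarely comes close to a jump.
Let $\osc_\eta\phi(\zeta)$ be the diameter of the image under $\phi$ of the open ball of radius $\eta$ about $\zeta$.
Call a var \emph{scalar} if it is a Mean line, or a LinComb or Nonlin line with only scalar arguments.

\begin{thm}\label{thm:rough}
Suppose that each Nonlin line of a $(d,B)$-program is one of the following:
\begin{enumerate}
\item[(i)] a function of scalars that is pseudo-Lipschitz with parameters $d,B$;
\item[(ii)] the product of a scalar and a var;
\item[(iii)] a product $z\odot z'$ that is used only by Mean lines;
\item[(iv)] a line $\phi(z^1,\dots,z^k)$ with $|\phi(\zeta)|\le B(1+|\zeta|)$ and
\[
\E\min\big\{1,\osc_\eta\phi(Z^{z^1},\dots,Z^{z^k})\big\}\le B\eta^{1/d}\qquad\text{for }0<\eta\le1.
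\]
\end{enumerate}
Then $\|\av{y}-\E Z^y\|_p\le C_pn^{-c}$ for every var $y$ and every $p\ge2$.
Here $c>0$ depends only on $d,\varrho$, and $C_p$ only on $d,B,\varrho,p$.
\end{thm}

The second result keeps a fixed Borel program and continues it by a Lipschitz program of any size.

\begin{thm}\label{thm:prefix}
Let all dimensions equal $n$, and fix a program $\pi_0$ without Mean lines as in Fact~\ref{fact:fixed}.
Let $\pi_n$ consist of $\pi_0$ followed by any lines whose nonlinearities are Lipschitz and have arity at most $r_n=o(n)$.
The new lines may reuse the matrices of $\pi_0$, and $\pi_n$ may have up to $e^n$ matrices.
Compute path norms by assigning the value $1$ to each var of $\pi_0$.
If $y_n$ is a var of $\pi_n$ and $\sup_n\Lambda(y_n)<\infty$, then $\av{y_n}-\E Z^{y_n}\to0$ almost surely.
\end{thm}

With no new lines this is the rank-free form of Yang's theorem, which its proof uses.

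\section{Proof Techniques}

The usual proof conditions each matrix on the products computed so far \citep{B14,BM11,Y19}.
After $n$ generic products an $n\times n$ matrix is determined, and this method has no randomness left to use.

We instead split every dimension into two halves, marked by a sign vector $\eps$, and multiply the variance of $W_{ij}$ by $1+t\eps_i\eps_j$.
At $t=0$ we have the program at width $N$.
At $t=1$ we have two independent copies at width $N/2$.
The derivative in $t$ of $\E\av{y}$ is a sum over paths in the program (Lemma~\ref{lem:sources}).
Each leading term contains a scalar that is odd in $\eps$.
This scalar has mean zero by symmetry, so the Poincar\'e inequality makes it $O(N^{-1/2})$.
For smooth programs each leading term is a product of two such scalars, which gives $O(N^{-1})$.
The paths are summed with their weights and are never counted.
Adding the bounds for $N=2n,4n,\dots$ compares width $n$ with infinite width.
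The program is fixed during this last step, so Fact~\ref{fact:fixed} identifies the limit.

\section{Discussion}

The limit computed for fixed programs remains accurate for programs of any size, as long as sums over lines are controlled in $\ell^1$.
Several questions remain.
We do not know whether the exponent $1/4$ for nonsmooth Lipschitz programs is optimal.
Correspondingly, at bounded arity we only locate the critical path norm between $n^{1/4}$ and $n^{1/2}$.
Sums normalized in $\ell^2$ can have a different limit, by Proposition~\ref{prop:sharp}, and we do not describe it.
Finally, our matrices are Gaussian, and we do not treat polynomial growth together with unbounded depth.

\appendix

\section{The Limit Variables}

Write $\hat Z^{Az}=\sigma_AU_AZ^z$.
These variables are centered and jointly Gaussian, with $\E\hat Z^{Az}\hat Z^{Az'}=\sigma_A^2\E Z^zZ^{z'}$.
The families belonging to different $A$ are independent of each other and of the inputs.

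\begin{lemma}\label{lem:agree}
Each $Z^x$ is a polynomially bounded function of the limit inputs and of the $\hat Z$ of the lines up to $x$.
If $A^\top y^1,\dots,A^\top y^m$ are the lines using $A^\top$ that precede $Az$, and $\Sigma_{ij}=\E Z^{y^i}Z^{y^j}$, then
\[
Z^{Az}=\hat Z^{Az}+\frac{\sigma_A^2}{\sigma_{A^\top}^2}\sum_{i,j}Z^{y^i}(\Sigma^+)_{ij}\,\E\big[\hat Z^{A^\top y^j}Z^z\big].
\]
For $C^1$ nonlinearities with polynomially bounded gradients, the last term equals $\sigma_A^2\sum_iZ^{y^i}\,\E[\partial Z^z/\partial\hat Z^{A^\top y^i}]$.
\end{lemma}

\begin{proof}
Induct on the lines.
Let $f$ be orthogonal to all $Z^{y^i}$.
Then $U_{A^\top}f$ is a centered Gaussian that is uncorrelated with, and hence independent of, the Gaussians from which $Z^z$ is built.
So $\E[f\,U_{A^\top}^*Z^z]=0$, and $U_{A^\top}^*Z^z$ equals its projection on the span of the $Z^{y^i}$.
Writing out the projection gives the formula and completes the induction.
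The last assertion is Gaussian integration by parts.
\end{proof}

These are the rules of \citet{Y19,Y20}.
In particular, the law of the limit variables does not depend on the bases or on additional lines.

Let $\pi^{(k)}$ be the program $\pi$ with every $n_c$ multiplied by $k$ and every $s_W^2$ divided by $k$.
It has the same $\sigma_A$ and the same limit variables as $\pi$.

\begin{lemma}\label{lem:blowup}
If the nonlinearities of $\pi$ are $C^1$ with polynomially bounded gradients, then $\av{y}$, computed in $\pi^{(k)}$, tends to $\E Z^y$ in probability as $k\to\infty$.
\end{lemma}

\begin{proof}
Cut each var $x$ of class $c$ into $n_c$ blocks $x[a]$ of length $k$, and each matrix into $k\times k$ blocks $A[a,b]$.
Their entries have variance $s_A^2/k$, where $s_A$ is the value in $\pi$.
This gives a fixed program with all dimensions equal to $k$, to which Fact~\ref{fact:fixed} applies.

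We claim that, in each class, the families $(Z^{x[a]})_x$ are iid copies of $(Z^x)_x$.
In the induction only $(Az)[a]=\sum_bA[a,b]z[b]$ needs checking.
Its Gaussian parts are independent for different $a$ and have covariances $\sum_bs_A^2\E Z^zZ^{z'}=\sigma_A^2\E Z^zZ^{z'}$.
The variable $\hat Z^{A[a,b]^\top y^i[a]}$ enters $Z^{z[b]}$ as one summand of the Gaussian part of $(A^\top y^i)[b]$.
So the correction term is $\sum_bs_A^2\sum_iZ^{y^i[a]}\E[\partial Z^z/\partial\hat Z^{A^\top y^i}]$.
Since $\sum_bs_A^2=\sigma_A^2$, this agrees with Lemma~\ref{lem:agree}.
\end{proof}

\section{Example Programs}

In this section all dimensions equal $n$ and all matrices have $\sigma_W=1$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(1) Let $v^1,\dots,v^m$ be independent standard Gaussian inputs, where $m$ is a large power of $n$.
With absolute values taken coordinatewise, set
\[
x=\frac{\sqrt n}{m}\sum_{j=1}^m\Big(|Wv^j|-\sqrt{2/\pi}\Big),\qquad y=|x|.
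\]
Then $\Lambda(y)=O(\sqrt n)$, and the coefficients have $\ell^q$ norm $\sqrt n\,m^{1/q-1}\le1$.
The $Z^{Wv^j}$ are iid standard Gaussians, so $\E Z^y\le\sqrt{n/m}\to0$.
Let $W_i$ be the $i$th row of $W$.
Conditioning on $W$ shows that $x_i$ is within $\sqrt{n/m}$ of $\sqrt{2n/\pi}\,(|W_i|-1)$ in $L^2$.
The latter variables are iid, bounded in $L^2$, and converge in law to $N(0,1/\pi)$.
Hence $\av{y}\to\sqrt2/\pi$ in probability.

(2) Fix an integer $k\ge2$ with $1/(k-1)<\delta$.
Let $D=\lceil(n\log^2n)^{1/(k-1)}\rceil$ and $r=D^k$, so that $r\le n^{1+\delta}$ for large $n$.
Take independent standard Gaussian inputs $v^{l,b}$ for $l\in[k]$, $b\in[D]$, and let $\psi$ be clipping to $[-1,1]$.
For $j\in[D]^k$ define the Nonlin line $x^j=\prod_l\psi(v^{l,j_l})$.
Let $\mathcal S\subset\R^r$ be the set of tensors
\[
\sum_{\alpha=1}^n w_\alpha\,u^1_\alpha\otimes\dots\otimes u^k_\alpha,\qquad w_\alpha\in[-1,1],\quad u^l_\alpha\in[-1,1]^D .
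\]
Let $\phi$ be the distance to $\mathcal S$ in the norm $r^{-1}\sum_j|\zeta_j|$, and put $y=\phi((Wx^j)_j)$.
Then $\phi(0)=0$, $L_j=1/r$, and $\Lambda(y)=48k$.
If all $|W_{i\alpha}|\le1$, every slice $((Wx^j)_i)_j$ lies in $\mathcal S$, so $y=0$.
This has probability tending to $1$.

The $Z^{x^j}$ are orthogonal, so the $Z^{Wx^j}$ are iid $N(0,\nu)$, with $\nu>0$ depending only on $k$.
Choose $\theta>0$ with $4e\theta/\sqrt{2\pi\nu}\le1/e$.
A ball of radius $2\theta$ in the above norm has volume $(4\theta r)^r/r!\le(4e\theta)^r$, and hence probability at most $e^{-r}$.
Rounding the $n(kD+1)$ parameters to precision $\theta/(n(k+1))$ gives a $\theta$-net of $\mathcal S$ of size $\exp(O(nD\log n))=e^{o(r)}$.
Therefore $\Pr(Z^y<\theta)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:borel}]
Let $O\supset\mathbb Q$ be an open set of Lebesgue measure at most $1$.
Let $g$ be a standard Gaussian input and let $W^1,\dots,W^m$ be independent matrices.
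Set
\[
h=\lceil ng\rceil-ng,\qquad x=g+\frac1m\sum_{j=1}^mW^j(W^jh),\qquad y=1_O(x).
\]
We have $\E[W^jW^j]=I/n$.
So for fixed $n$, as $m\to\infty$, $x\to\lceil ng\rceil/n\in\mathbb Q^n$ almost surely.
Since $O$ is open, we can choose $m=m(n)$ with $\Pr(\av{y}=1)\ge1-1/n$.
On the other hand, $Z^x$ is $Z^g$ plus an independent centered Gaussian, so $\E Z^y\le(2\pi)^{-1/2}$.
\end{proof}

\section{Consequences}\label{app:conseq}

\subsection{Many Observables}

\begin{cor}\label{cor:many}
Fix $d,B,\varrho$. There is $c>0$ with the following property.
For each $n$, let $Y_n$ be a set of at most $\exp(n^c)$ vars of a pseudo-Lipschitz $(d,B)$-program.
Then almost surely $\max_{y\in Y_n}|\av{y}-\E Z^y|\le n^{-1/5}$ for all large $n$.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:poly}(a) with $p=2n^c$, the inequality $\Pr(|X|>e\|X\|_p)\le e^{-p}$, a union bound, and Borel--Cantelli.
\end{proof}

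\subsection{Training a Multilayer Perceptron}

Consider a network with $H$ hidden layers of width $n$:
\[
h^1(\xi)=V\xi,\qquad x^l=\phi(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad f(\xi)=\av{w\odot x^H}.
\]
Initially $V$ and $w$ have iid $N(0,1)$ entries and each $W^l$ has iid $N(0,1/n)$ entries.
Take any finite dataset $(\xi_a,f^*_a)$ and a test point $\xi$, in any dimension, with $|\xi_a|,|f^*_a|,|\xi|\le1$.
Step $s$ is a gradient step on $\frac12\sum_a\mu_{s,a}(f(\xi_a)-f^*_a)^2$, where $\mu_s$ is a deterministic probability vector.
The learning rates are $\eta n$ for $V,w$ and $\eta$ for the $W^l$, which is $\mu$P.
Put
\[
g^H=\phi'(h^H)\odot w,\qquad g^l=\phi'(h^l)\odot(W^{l+1})^\top g^{l+1},\qquad\chi_{s,a}=f_s(\xi_a)-f^*_a .
\]
With sums running over $s<t$ and all $a$, we have
\begin{equation}\label{eq:train}
\begin{aligned}
V_t\xi&=V_0\xi-\eta\sum\mu_{s,a}(\xi_a\cdot\xi)\,\chi_{s,a}\,g^1_s(\xi_a),\\
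w_t&=w_0-\eta\sum\mu_{s,a}\,\chi_{s,a}\,x^H_s(\xi_a),\\
W^l_tz&=W^l_0z-\eta\sum\mu_{s,a}\,\chi_{s,a}\av{x^{l-1}_s(\xi_a)\odot z}\,g^l_s(\xi_a).
\end{aligned}
\end{equation}
The formula for $(W^l_t)^\top z$ exchanges $x^{l-1}_s$ and $g^l_s$.
This is a program with inputs $V_0\xi_a$, $V_0\xi$ and $w_0$.
Let $\mathrm{Err}$ be $f_T(\xi)$ minus its limit value.

\begin{cor}\label{cor:train}
In each case below, the constants depend only on the listed quantities and on $p$.
\begin{enumerate}
\item[(a)] If $\phi$ is $C^5$ with polynomially bounded derivatives, then $\|\mathrm{Err}\|_p\le Cn^{-1/2}$ and $|\E\,\mathrm{Err}|\le C/n$, with $C=C(H,T,\eta,\phi)$.
\item[(b)] Let $\phi$ be ReLU and $\phi'=1_{(0,\infty)}$.
Suppose that $\Pr(|Z^h|\le\delta)\le B_0\delta^\beta$ for some $\beta>0$, all $\delta>0$, and all $h=h^l_t(\xi_a)$ with $t<T$.
Then $\|\mathrm{Err}\|_p\le Cn^{-c}$, with $C,c>0$ depending on $H,T,\eta,B_0,\beta$.
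\item[(c)] Let $\phi,\phi'$ be bounded and Lipschitz.
Modify the algorithm by clipping $w_0$, $\chi_{s,a}$ and $(W^{l+1})^\top g^{l+1}$ entrywise to $[-1,1]$.
If $\eta T\le\tau$, then $\|1_\cG\mathrm{Err}\|_2\le Cn^{-1/4}$, with $C=C(H,\tau,\phi)$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:train}, the program has depth $O(H(T+1))$, bounded arity, and LinComb coefficients of $\ell^1$ norm at most $1+\eta T$.
So (a) follows from Theorem~\ref{thm:poly}(b).
For (b), the map $(h,z)\mapsto1_{h>0}z$ has oscillation at most $2\delta$ at scale $\delta$ unless $|h|<\delta$.
It is therefore of type (iv) in Theorem~\ref{thm:rough}, as is ReLU.
All other Nonlin lines have type (i), (ii) or (iii).

In (c), every product has factors bounded in terms of $\tau$ and $\phi$.
We may thus replace it by a Lipschitz function that agrees with it on their range.
Let $\Lambda_t$ be the largest path norm among $h^l_t,x^l_t,g^l_t,w_t,f_t,\chi_{t,a}$, over all layers and data points.
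Going through the forward and backward pass with \eqref{eq:train} gives $\Lambda_t\le C(1+\eta\sum_{s<t}\Lambda_s)$.
Hence $\Lambda_T\le Ce^{C\tau}$, and Theorem~\ref{thm:lip} applies.
\end{proof}

\subsection{Weight-Tied Dynamics}

\begin{cor}\label{cor:flow}
Let $x^0$ be a standard Gaussian input, let $W$ be $n\times n$ with $\sigma_W=1$, and let $x^{t+1}=x^t+\eta\,\phi(x^t,Wx^t,W^\top x^t)$.
If $\phi$ and $\psi$ are Lipschitz, then for all $\eta>0$ and all $T$,
\[
\big\|1_\cG\big(\av{\psi(x^T)}-\E\psi(Z^{x^T})\big)\big\|_2\le Ce^{C\eta T}n^{-1/4},\qquad C=C(\phi,\psi).
\]
If their gradients are Lipschitz too, then $n^{-1/4}$ may be replaced by $n^{-1/2}$.
\end{cor}

\begin{proof}
We have $\Lambda(x^{t+1})\le(1+C\eta)\Lambda(x^t)+C\eta$. Apply Theorem~\ref{thm:lip}.
\end{proof}

\section{Lemmas}

\subsection{Probability Facts}

If $F$ is a $C^1$ function of a standard Gaussian vector and $p\ge2$, then
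\begin{equation}\label{eq:poincare}
\|F-\E F\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p
\end{equation}
with a universal $C$ \citep{P86}.
An $N_1\times N_2$ matrix $G$ of iid standard Gaussians satisfies $\Pr(\|G\|>\sqrt{N_1}+\sqrt{N_2}+u)\le e^{-u^2/2}$ for $u\ge0$ \citep{DS01}.
This gives the stated bound on $\Pr(\cG^c)$.
Integrating the tail gives $\big\|\|G\|\big\|_q\le\sqrt{N_1}+\sqrt{N_2}+\sqrt q$ for $q\ge2$.

A matrix $A$ with independent centered Gaussian entries of variance at most $2s^2$ is a conditional expectation of $\sqrt2sG$.
By Jensen's inequality,
\begin{equation}\label{eq:opnorm}
\big\|\|A\|\big\|_q\le\sqrt2\,s\,\big(\sqrt{N_1}+\sqrt{N_2}+\sqrt q\big).
\end{equation}

\subsection{Paths}

A \emph{path} $\gamma$ into $x$, written $\gamma\to x$, is a sequence of vars $x=x_0,\dots,x_m$ with $m\ge0$, in which $x_{i+1}$ is a specified argument of the line $x_i$.
We require that its last var $u_\gamma=x_m$ is not a LinComb.
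Its \emph{length} $|\gamma|$ is the number of lines among $x_0,\dots,x_{m-1}$ that are not LinComb lines.
Let $a_\gamma$ be the product of the LinComb coefficients along $\gamma$; we discard paths with $a_\gamma=0$.
If $u_\gamma$ is a MatMul line, write $u_\gamma=A_\gamma z^\gamma$. Otherwise put $z^\gamma=0$.

In a Lipschitz program, let $\omega_\gamma$ be the product over the steps of $\gamma$ of $|a_j|$, $\|A\|$, $L_j$ or $\sqrt\varrho$, for LinComb, MatMul, Nonlin and Mean steps respectively.

\begin{lemma}\label{lem:perturb}
Suppose that vectors $x'$, one for each var $x$ of a Lipschitz program, satisfy its lines up to additive errors $E^x$.
For an input this means $x'=x+E^x$.
If $E^x=0$ on LinComb lines, then
\[
|y-y'|\le\sum_{\gamma\to y}\omega_\gamma|E^{u_\gamma}|.
\]
The same holds for limit variables in the norm $\sqrt{n_c/n}\,\|\cdot\|_2$ on $L^2(\Omega_c)$, with $b_A$ in place of $\|A\|$.
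\end{lemma}

\begin{proof}
Induct on the lines.
For the limit, the operator in \eqref{eq:limit} has $L^2$ norm at most $b_A\sigma_A/\sigma_{A^\top}$.
Since $\sigma_A^2/\sigma_{A^\top}^2$ is the number of columns of $A$ divided by its number of rows, its norm between the weighted spaces is at most $b_A$.
\end{proof}

\subsection{Doubling the Width}

In this subsection the nonlinearities are $C^2$ with polynomially bounded derivatives.
For the definitions and for \eqref{eq:first}, $C^1$ is enough.

For $\ell\ge1$ and $t\in[0,1]$ we define the \emph{model} $(\ell,t)$.
Start from $\pi^{(2^\ell)}$, write $N=2^\ell n$ and $N_c=2^\ell n_c$, and let $s_A$ now denote the standard deviation in $\pi^{(2^\ell)}$.
Thus $s_A^2\le\sigma_A^2/N$.
In each class, let $\eps$ be $+1$ on the first half of the coordinates and $-1$ on the second half, and let $S$ be the diagonal matrix with diagonal $\eps$.
Make two changes:
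\begin{itemize}
\item the entry $W_{ij}$ has variance $s_W^2(1+t\eps_i\eps_j)$;
\item a Mean line with argument $z$ of class $c$ computes $P_tz$, where $P_t=(\one\one^\top+t\eps\eps^\top)/N_c$.
\end{itemize}
Model $(\ell,0)$ is $\pi^{(2^\ell)}$.
Model $(\ell,1)$ runs an independent copy of $\pi^{(2^{\ell-1})}$ on each half.
The matrix $P_t$ has nonnegative entries, row sums $1$, and norm at most $\sqrt\varrho$, so Lemma~\ref{lem:perturb} still holds.
For statements that do not involve $\eps$, we also count $\pi$ itself as a model, with $N=n$ and $t=0$.

\begin{lemma}\label{lem:odd}
Let $F$ be an integrable function of the matrices, the inputs and the signs.
Suppose that $F$ is unchanged when the coordinates of a class are permuted in all of them at once, and that $F$ is odd under $\eps\mapsto-\eps$.
Then $\E F=0$.
\end{lemma}

\begin{proof}
Exchanging the two halves in every class preserves the law of the matrices and inputs, and sends $\eps$ to $-\eps$.
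\end{proof}

Note that vars depend on the signs only through $P_t$, which is even.

Let $J_\gamma$ be the product of the Jacobians of the steps of $\gamma$.
These are $a_jI$, $A$, $P_t$, or the diagonal matrix with diagonal $\partial_j\phi(z^1,\dots,z^k)$.
Write the matrices and inputs as affine functions of one standard Gaussian vector.
Let a dot denote the derivative along a unit direction of that vector.
The chain rule gives
\begin{equation}\label{eq:first}
\dot x=\sum_{\gamma\to x}J_\gamma\,\iota^{u_\gamma},
\end{equation}
where $\iota^u=\dot u$ for an input, $\iota^{Az}=\dot Az$, and $\iota^u=0$ otherwise.
We have $|\dot u|\le\|Z^u\|_2$ for an input and $\|\dot A\|\le\sqrt2s_A$.
Hence $|\iota^{Az}|\le\sqrt2\sigma_A|z|_N$.

Next let $\partial_t$ act only through $P_t$, and define
\[
\cD=\partial_t+\frac12\sum_Ws_W^2\sum_{i,j}\eps_i\eps_j\frac{\partial^2}{\partial W_{ij}^2},\qquad
\Gamma(z,z')=\sum_Ws_W^2\sum_{i,j}\eps_i\eps_j\,\frac{\partial z}{\partial W_{ij}}\odot\frac{\partial z'}{\partial W_{ij}}.
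\]

\begin{lemma}\label{lem:double}
If $\E\av{y}^2$ is bounded over all models, then
\[
|\E_\pi\av{y}-\E Z^y|\le\sum_{\ell\ge1}\ \sup_{0<t<1}\big|\E_{\ell,t}\av{\cD y}\big|.
\]
\end{lemma}

\begin{proof}
The map $t\mapsto\E_{\ell,t}\av{y}$ is continuous on $[0,1]$.
By Gaussian integration by parts, its derivative on $(0,1)$ is $\E_{\ell,t}\av{\cD y}$.
Its endpoint values are the means of $\av y$ in $\pi^{(2^\ell)}$ and $\pi^{(2^{\ell-1})}$.
These means tend to $\E Z^y$ by Lemma~\ref{lem:blowup} and uniform integrability.
Sum over $\ell$.
\end{proof}

\begin{lemma}\label{lem:sources}
We have $\cD y=\sum_{\beta\to y}J_\beta\cR^{u_\beta}$, where $\cR^x=0$ for inputs and
\begin{align}
\cR^{P_tz}&=\av{\eps\odot z}\,\eps,\label{eq:Rmean}\\
\cR^{\phi(z^1,\dots,z^k)}&=\frac12\sum_{j,l}\partial_j\partial_l\phi(z^1,\dots,z^k)\odot\Gamma(z^j,z^l),\label{eq:Rnonlin}\\
\cR^{Az}&=s_A^2\sum_{\gamma\to z:\,A_\gamma=A^\top}\tr(SJ_\gamma)\,Sz^\gamma+s_A^2\sum_{\gamma\to z:\,A_\gamma=A}SJ_\gamma^\top Sz^\gamma.\label{eq:Rmat}
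\end{align}
Moreover, with sums over $\gamma\to z$ and $\gamma'\to z'$, and with $\diag$ denoting the vector of diagonal entries,
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma(z,z')={}&\sum_{A_{\gamma'}=A_\gamma}s_{A_\gamma}^2\,(z^\gamma\cdot Sz^{\gamma'})\,\diag(J_\gamma SJ_{\gamma'}^\top)\\
&+\sum_{A_{\gamma'}=A_\gamma^\top}s_{A_\gamma}^2\,(J_\gamma Sz^{\gamma'})\odot(J_{\gamma'}Sz^\gamma).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Apply $\cD$ to a line $x$.
The chain and product rules give the step Jacobians applied to $\cD$ of the arguments, plus a remainder $\cR^x$.
The remainder vanishes for a LinComb, and it is \eqref{eq:Rmean} or \eqref{eq:Rnonlin} for a Mean or Nonlin line.
For $x=Az$ it is
\[
\cR^x_a=s_A^2\,\eps_a\sum_b\eps_b\,\frac{\partial z_b}{\partial A_{ab}}.
\]
Iterating over the lines gives the expansion of $\cD y$.
If $e_a$ are the coordinate vectors, then
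\[
\frac{\partial z}{\partial A_{ab}}=\sum_{\gamma\to z:\,A_\gamma=A}z^\gamma_b\,J_\gamma e_a+\sum_{\gamma\to z:\,A_\gamma=A^\top}z^\gamma_a\,J_\gamma e_b .
\]
Substituting this into $\cR^x_a$ and into the definition of $\Gamma$ gives \eqref{eq:Rmat} and \eqref{eq:Gamma}.
\end{proof}

\subsection{Moment Bounds}

In this subsection $C$ depends only on $d$ and $\varrho$, and programs may use the vectors $\eps$ as additional deterministic inputs.
In a $(d,B)$-program we have $\sum_{\gamma\to x}|a_\gamma|\le B^C$.
The matrix $\bar J_\gamma=J_\gamma/a_\gamma$ is a product of at most $d$ factors, each of which is some $A$, some $P_t$, or a diagonal Jacobian.

\begin{lemma}\label{lem:moment}
For a $(d,B)$-program of order $1$, in every model, $\|x_i\|_p\le(Bp)^C$ for all vars $x$, all coordinates $i$, and all $p\ge2$.
\end{lemma}

\begin{proof}
Induct on the depth of $x$.
Inputs, LinComb, Nonlin and Mean lines follow from the Minkowski and H\"older inequalities.
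Let $x=Az$.
Permutations that preserve the halves preserve the law, and the orbit of $i$ has at least $N/2$ elements.
So, by \eqref{eq:opnorm} and induction,
\[
|\E x_i|^2\le2\E|x|_N^2\le2\E\big[\|A\|^2|z|_N^2\big]\le B^C.
\]
By \eqref{eq:first},
\[
|\nabla x_i|\le2B\sum_{\gamma\to x}|a_\gamma|\,|\bar J_\gamma^\top e_i|\,(1+|z^\gamma|_N).
\]
The vars $z^\gamma$, and the vars inside the diagonal factors of $\bar J_\gamma$, have smaller depth than $x$.
Write $\bar J_\gamma=F_1\cdots F_m$, with $m=1$ and $F_1=I$ if there are no factors.
Let $\|\cdot\|_{S_q}$ be the Schatten norm.
For $q\ge2$, symmetry, Jensen's inequality, and H\"older's inequality for Schatten norms give
\[
\E|\bar J_\gamma^\top e_i|^q\le\frac2N\E\sum_j\big((\bar J_\gamma\bar J_\gamma^\top)_{jj}\big)^{q/2}
\le\frac2N\E\|\bar J_\gamma\|_{S_q}^q
\le2\prod_{l=1}^m\Big(\frac1N\E\|F_l\|_{S_{mq}}^{mq}\Big)^{1/m}.
\]
For a diagonal factor, the bracket is at most $\varrho$ times the largest $(mq)$th absolute moment of an entry, which induction controls.
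For the other factors it is at most $\varrho\,\E\|F_l\|^{mq}$.
Hence $\big\||\bar J_\gamma^\top e_i|\big\|_q\le(Bq)^C$.
Take $q=2p$ and apply \eqref{eq:poincare}.
\end{proof}

\begin{lemma}\label{lem:conc}
For a $(d,B)$-program of order $2$, in every model, $\|\av{x}-\E\av{x}\|_p\le(Bp)^C/\sqrt N$ for all vars $x$ and all $p\ge2$.
\end{lemma}

\begin{proof}
By \eqref{eq:first},
\[
|\nabla\av{x}|\le\frac{2B}{\sqrt N}\sum_{\gamma\to x}|a_\gamma|\,|\bar J_\gamma^\top\one|_N\,(1+|z^\gamma|_N).
\]
The vector $\bar J_\gamma^\top\one$ is itself a var of a $(C,B^C)$-program of order $1$.
Indeed, $A^\top$ acts by a MatMul line, $P_t^\top$ is a bounded multiple of a Mean line, and a diagonal factor acts by the nonlinearity $(\zeta,v)\mapsto\partial_j\phi(\zeta)v$.
Apply Lemma~\ref{lem:moment} and \eqref{eq:poincare}.
\end{proof}

\section{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
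In this proof $C$ depends only on $\varrho$.

\medskip\noindent\textbf{Normalization.}
A var with $\Lambda=0$ is identically zero.
Regard it as an input and assign it an arbitrarily small positive path norm.
Now divide every var by its path norm and every matrix $W$ by $6b_W$.
The limit variables scale in the same way.
The new program satisfies
\[
\|Z^x\|_2\le1\text{ for inputs},\qquad b_A=\tfrac16,\qquad\sum_j|a_j|\le1,\qquad|\phi(0)|\le1,\qquad\sum_jL_j\le\tfrac12 .
\]
Each Mean line acquires the factor $1/(2\sqrt\varrho)$, which we keep inside the line.
This factor multiplies $P_t$ and \eqref{eq:Rmean}, and a Mean step now contributes $1/2$ to $\omega_\gamma$.
If \eqref{eq:curv} held originally, it now holds with $\kappa\max_x\Lambda(x)$ in place of $\kappa$.
It suffices to prove the bounds for the new program with $\Lambda(y)$ replaced by $1$.

Let $\bar\omega_\gamma$ be $\omega_\gamma$ with each $\|A\|$ replaced by $1/2$.
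Induction on the lines gives
\begin{equation}\label{eq:geom}
\sum_{\gamma\to x:\,|\gamma|=m}\bar\omega_\gamma\le2^{-m}\qquad\text{for all }x\text{ and }m\ge0.
\end{equation}
On $\cG$ we have $\omega_\gamma\le\bar\omega_\gamma$.
In every model, \eqref{eq:opnorm} gives $\big\|\|A\|\big\|_q\le2\sqrt2\,b_A\le1/2$ for $q\le4n$.
By H\"older's inequality,
\begin{equation}\label{eq:omega}
\|\omega_\gamma\|_q\le\bar\omega_\gamma\qquad\text{if }|\gamma|\le\sqrt n\text{ and }q\le4\sqrt n.
\end{equation}
Lemma~\ref{lem:perturb}, with all $x'=0$, gives
\begin{equation}\label{eq:size}
|x|_N\le\sum_{\gamma\to x}\omega_\gamma X_\gamma .
\end{equation}
Here $X_\gamma=|u_\gamma|_N$ if $u_\gamma$ is an input, and $X_\gamma=2\sqrt\varrho$ otherwise; this only needs $|\phi(0)|\le2$.
The $X_\gamma$ are independent of the matrices, and $\|X_\gamma\|_q\le C$ for $q\le4\sqrt n$ by Gaussian concentration.
In particular $\big\|1_\cG|x|_n\big\|_p\le C$, without the indicator if the depth is at most $\sqrt n$.
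In the same way $\|Z^x\|_2\le C$.
This proves the first bound when $r>n$, so for that bound we assume $r\le n$.

\medskip\noindent\textbf{Smoothing and truncation.}
For $0<\eta\le1$, replace each nonlinearity by $\phi_\eta(\zeta)=\E\phi(\zeta+\eta g)$, with $g$ a standard Gaussian vector.
Then $\phi_\eta$ is smooth, has the same constants $L_j$, and satisfies $|\phi_\eta-\phi|\le\eta$.
Also
\[
|v\cdot\nabla\partial_j\phi_\eta(\zeta)|=\eta^{-1}\big|\E[(v\cdot g)\,\partial_j\phi(\zeta+\eta g)]\big|\le L_j|v|/\eta .
\]
So $\phi_\eta$ satisfies \eqref{eq:curv} with constant $\sqrt r/\eta$.
It also inherits any constant that is valid for $\phi$.
Let $\kappa'$ be a constant in \eqref{eq:curv} that is valid for all the $\phi_\eta$.

If the depth exceeds $\sqrt n$, duplicate lines until the computation of $y$ is a tree, keeping the same matrices and input values.
Then replace every $u_\gamma$ with $\gamma\to y$ and $|\gamma|=\lfloor\sqrt n\rfloor$ by a zero input, and discard the unused lines.

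By Lemma~\ref{lem:perturb}, \eqref{eq:geom} and \eqref{eq:size}, these two changes move $\E Z^y$ by at most $C(\eta+2^{-\sqrt n})$.
They move $1_\cG\av{y}$ by at most the same amount in $L^p$.
If the depth is at most $\sqrt n$, only the first change is made, and \eqref{eq:omega} gives this bound without $1_\cG$.

From now on we work with the modified program, in which all paths have length at most $\sqrt n$.

\medskip\noindent\textbf{Fluctuations.}
By \eqref{eq:first},
\[
|\dot x|_N\le\frac{Q_x}{\sqrt N},\qquad Q_x=\sum_{\gamma\to x}\omega_\gamma(1+|z^\gamma|_N).
\]
By \eqref{eq:geom}, \eqref{eq:omega} and \eqref{eq:size}, in every model,
\begin{equation}\label{eq:Q}
\big\||x|_N\big\|_{2q}\le C,\qquad\|Q_x\|_q\le C\qquad\text{for }q\le2\sqrt n .
\end{equation}
This range includes $q=8$ and $q=p$.
Hence \eqref{eq:poincare} gives
\begin{equation}\label{eq:fluct}
\|\av{y}-\E\av{y}\|_p\le C\sqrt{p/n}.
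\end{equation}

\medskip\noindent\textbf{Odd scalars.}
The scalars $\av{\eps\odot z}$, $z\cdot Sz'/N$ and $\tr(SJ_\gamma)/N$ that occur in Lemma~\ref{lem:sources} have mean zero by Lemma~\ref{lem:odd}.
The first has gradient at most $Q_z/\sqrt N$, and the second at most $(Q_z|z'|_N+Q_{z'}|z|_N)/\sqrt N$.
By \eqref{eq:poincare} and \eqref{eq:Q},
\begin{equation}\label{eq:odd1}
\|\av{\eps\odot z}\|_4+\|z\cdot Sz'/N\|_4\le C/\sqrt N .
\end{equation}
The derivative of the third is a sum of at most $|\gamma|$ terms $\tr(X\dot F)/N$.
Here $F$ is a random factor of $J_\gamma$, and $X$ is the cyclic product of $S$ and the other factors.

If $F=A$, the term is at most $\varrho\|X\|\|\dot A\|\le C\|X\|/\sqrt N$, and $\big\|\|X\|\big\|_4\le2\bar\omega_\gamma$ as in \eqref{eq:omega}.
If $F$ has diagonal $\partial_j\phi(z^1,\dots,z^k)$, then \eqref{eq:curv} and $L_j\|X\|\le\omega_\gamma$ bound the term by
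\[
\frac{\|X\|}N\sum_a|\dot F_{aa}|\le\sqrt\varrho\,\kappa'\omega_\gamma\Big(\frac1k\sum_l|\dot z^l|_N^2\Big)^{1/2}\le\frac{C\kappa'\omega_\gamma}{\sqrt N}\Big(\frac1k\sum_lQ_{z^l}^2\Big)^{1/2}.
\]
Using \eqref{eq:omega} and \eqref{eq:Q} with $q=8$, and then \eqref{eq:poincare}, we get
\begin{equation}\label{eq:odd2}
\|\tr(SJ_\gamma)/N\|_4\le C(1+\kappa')\,|\gamma|\,\bar\omega_\gamma/\sqrt N .
\end{equation}

\medskip\noindent\textbf{Bias.}
We have $s_A^2\le1/N$, $|\diag(X)|_N\le\sqrt\varrho\|X\|$, and $|v\odot v'|_N\le\sqrt N|v|_N|v'|_N$.
So \eqref{eq:Gamma} and \eqref{eq:Rmat} give
\begin{align*}
|\Gamma(z,z')|_N&\le C\sum_{\gamma\to z,\ \gamma'\to z'}\omega_\gamma\omega_{\gamma'}\left(\frac{|z^\gamma\cdot Sz^{\gamma'}|}{N}+\frac{|z^\gamma|_N|z^{\gamma'}|_N}{\sqrt N}\right),\\
|\cR^{Az}|_N&\le\sum_{\gamma\to z:\,A_\gamma=A^\top}\frac{|\tr(SJ_\gamma)|}{N}\,|z^\gamma|_N+\frac{Q_z}{N}.
\end{align*}
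By H\"older's inequality and \eqref{eq:geom}--\eqref{eq:odd2}, their $L^2$ norms are at most $C/\sqrt N$ and $C(1+\kappa')/\sqrt N$ respectively.
For the second we used $\sum_mm2^{-m}<\infty$.
For a Nonlin line $x$, \eqref{eq:Rnonlin} and \eqref{eq:curv} give
\[
|\cR^x|_N\le\kappa'\sum_jL_j\Big(\frac1k\sum_l|\Gamma(z^j,z^l)|_N^2\Big)^{1/2},
\]
which has $L^2$ norm at most $C\kappa'/\sqrt N$.
Mean lines are covered by \eqref{eq:odd1}.
Therefore
\[
|\E_{\ell,t}\av{\cD y}|\le\sum_{\beta\to y}\|\omega_\beta\|_2\,\big\||\cR^{u_\beta}|_N\big\|_2\le\frac{C(1+\kappa')}{\sqrt{2^\ell n}}.
\]
Lemma~\ref{lem:double} now bounds the bias of the modified program by $C(1+\kappa')/\sqrt n$.

\medskip\noindent\textbf{Conclusion.}
Adding \eqref{eq:fluct} and the cost of the modifications, the total error is at most
\[
C\big(\eta+\kappa'/\sqrt n+\sqrt{p/n}\big).
\]
Taking $\eta=(r/n)^{1/4}$ and $\kappa'=\sqrt r/\eta$ proves the first bound.
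Under \eqref{eq:curv}, take $\kappa'=\kappa\max_x\Lambda(x)$ and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In this proof $C$ depends only on $d$ and $\varrho$.

\medskip\noindent\textbf{Part (b).}
By Lemmas~\ref{lem:double}, \ref{lem:moment} and~\ref{lem:conc}, it suffices to show that $|\E_{\ell,t}\av{\cD y}|\le B^C/N$.
Let $\tau$ denote the trace divided by the dimension.
By Lemma~\ref{lem:sources}, $\av{\cD y}$ is a linear combination of terms of five forms, with deterministic coefficients of $\ell^1$ norm at most $B^C$.
Two of the forms are
\begin{gather*}
\frac1N\av{\bar J_\beta S\bar J_\gamma^\top Sz^\gamma},\qquad
\frac1N\Big\langle\bar J_\beta\big(\partial_j\partial_l\phi\odot\bar J_\gamma Sz^{\gamma'}\odot\bar J_{\gamma'}Sz^\gamma\big)\Big\rangle .
\end{gather*}
The other three are products of two scalars:
\begin{gather*}
\av{\eps\odot z}\cdot\av{\bar J_\beta\eps},\qquad
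\tau(S\bar J_\gamma)\cdot\av{\bar J_\beta Sz^\gamma},\\
\av{\eps\odot z^\gamma\odot z^{\gamma'}}\cdot\Big\langle\bar J_\beta\big(\partial_j\partial_l\phi\odot\diag(\bar J_\gamma S\bar J_{\gamma'}^\top)\big)\Big\rangle .
\end{gather*}
Here $\partial_j\partial_l\phi$ is evaluated at the arguments of the line $u_\beta$.

Since the program has order $4$, multiplying by $\partial_j\phi$ or $\partial_j\partial_l\phi$ is a Nonlin line of order $2$.
So, as in Lemma~\ref{lem:conc}, the first two forms equal $\av{x}/N$ for a var $x$ of a $(C,B^C)$-program of order $2$ that uses $\eps$ as an input.
Their expectations are at most $B^C/N$ in absolute value, by Lemma~\ref{lem:moment}.

Each of the six scalars in the other forms is odd in $\eps$, so it has mean zero by Lemma~\ref{lem:odd}.
For a new independent standard Gaussian input $v$,
\[
\tau(S\bar J_\gamma)=\E_v\av{v\odot S\bar J_\gamma v},\qquad
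\diag(\bar J_\gamma S\bar J_{\gamma'}^\top)=\E_v\big[\bar J_\gamma Sv\odot\bar J_{\gamma'}v\big].
\]
Thus each of the six scalars equals $\E_v\av{x}$ for a var $x$ of such a program.
Conditional expectation does not increase variance, so Lemma~\ref{lem:conc} bounds its $L^2$ norm by $B^C/\sqrt N$.
By Cauchy--Schwarz, each product has expectation at most $B^C/N$ in absolute value.

\medskip\noindent\textbf{Part (a), for programs of order 1.}
Lemma~\ref{lem:moment} bounds the moments of $x_i$ in every model.
Apply Lemma~\ref{lem:blowup} to even powers of $x$ and use Fatou's lemma.
This gives $C_0=C_0(d,\varrho)$ such that
\begin{equation}\label{eq:Zmoment}
\|x_i\|_q\le(Bq)^{C_0},\qquad\|Z^x\|_q\le(Bq)^{C_0}\qquad\text{for }q\ge2 .
\end{equation}
These bounds imply the claim if $p>\sqrt n$ or $d>\sqrt n$, so assume otherwise.

Put $q=4p\log n$ and $R=e(Bq)^{C_0}$.
Each $|x_i|$ and each $|Z^x|$ exceeds $R$ with probability at most $n^{-4p}$.
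Clip the arguments of every nonlinearity to $[-R,R]$.
The clipped program is Lipschitz, its path norms are at most $(BR)^C$, and $\sum_{\gamma\to y}\|\omega_\gamma\|_{2p}\le(BRp)^C$.
The original vars satisfy its lines up to errors $E^x$, and
\[
\|E^x_i\|_{2p}\le\|E^x_i\|_{4p}\Pr(E^x_i\ne0)^{1/(4p)}\le(Bp)^C/n .
\]
The same holds for the limit variables.
By Lemma~\ref{lem:perturb}, clipping changes $\av{y}$ in $L^p$, and also $\E Z^y$, by at most $(BRp)^C/n$.
Theorem~\ref{thm:lip}, applied to the clipped program without the indicator, gives the claim.

\medskip\noindent\textbf{Part (a), in general.}
Convolve the nonlinearities with a smooth probability density supported in the ball of radius $\eta\le1$.
This gives a $(d+1,CB)$-program of order $1$.
Keep $n$ and the program fixed, and let $\eta\to0$.
The vars converge pointwise.
The limit variables converge in $L^2$, by induction on the lines.
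Indeed, \eqref{eq:limit} is a bounded operator, and at a Nonlin line we have convergence in probability together with the uniform bound \eqref{eq:Zmoment}.
By Fatou's lemma, both the claim and \eqref{eq:Zmoment} hold for pseudo-Lipschitz programs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Here $C$ depends on $d,B,\varrho$, and $C_p$ also on $p$.
Exponents $K$ depend only on $d,\varrho$.
All of them may increase from one occurrence to the next.

We treat a product of type (iii) followed by a Mean as one operation, the inner product.
If $y$ itself has type (iii), we append a Mean line.
Induction on the depth with H\"older's inequality gives $\big\||x|_n\big\|_p\le C_p$ and $\|Z^x\|_2\le C$ for every remaining var $x$.

We prove the following by induction on the depth of $x$.
\emph{For each $0<\delta\le1/2$ there is a var $\tilde x$ of a pseudo-Lipschitz $(d+1,C\delta^{-K})$-program on the same inputs and matrices, of depth at most that of $x$ and scalar if $x$ is, such that}
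\begin{equation}\label{eq:approx}
\|Z^x-Z^{\tilde x}\|_2\le C\delta,\qquad\text{and}\qquad\big\||x-\tilde x|_n\big\|_p\le C_p\delta\ \text{ for all }p\ge2\text{ if }n\ge C\delta^{-K}.
\end{equation}
Given this, take $\delta=n^{-c}$ with $c$ small and apply Theorem~\ref{thm:poly}(a) to $\tilde y$.
This proves the theorem for $n\ge C$, and smaller $n$ are covered by the bounds above.

For every operation other than type (iv), apply the same operation to the approximants of the arguments.
Then \eqref{eq:approx} follows from the Minkowski and H\"older inequalities, the bounds above, and the boundedness of \eqref{eq:limit}.
For types (i) and (ii) we use that scalars are constant vectors with deterministic limits.

Let $x=\phi(z)$ have type (iv), where $z=(z^1,\dots,z^k)$ has limit $Z$.
Let $\tilde Z$ be the limit of approximants of $z$ at accuracy $\delta$.
By \eqref{eq:Zmoment}, $\big\||\tilde Z|\big\|_4\le C\delta^{-K}$.
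Hence, if $R$ is a large enough power of $1/\delta$,
\[
\|(|Z|-R)_+\|_2\le C\delta+\big\||\tilde Z|\big\|_4^2/R\le C\delta .
\]
Put $\eta=(\delta/R)^{2d}$.
The linear growth of $\phi$ gives
\[
\osc_\eta\phi(\zeta)\le6BR\min\{1,\osc_\eta\phi(\zeta)\}+2B(|\zeta|-R)_+ .
\]
So hypothesis (iv) gives $\|\osc_\eta\phi(Z)\|_2\le C\delta$.

Let $L=B+2B(1+R)/\eta$, and define the Lipschitz envelopes
\[
\phi^+(\zeta)=\sup_{\zeta'}\big[\phi(\zeta')-L|\zeta-\zeta'|\big],\qquad
\phi^-(\zeta)=\inf_{\zeta'}\big[\phi(\zeta')+L|\zeta-\zeta'|\big].
\]
They are $L$-Lipschitz, $|\phi^\pm(0)|\le B$, and $\phi^-\le\phi\le\phi^+$.
If $|\zeta-\zeta'|\ge\eta$, then
\[
|\phi(\zeta')-\phi(\zeta)|-L|\zeta-\zeta'|\le2B(1+|\zeta|)-(L-B)\eta=2B(|\zeta|-R).
\]
So the gap $\Delta=\phi^+-\phi^-$ satisfies $\Delta(\zeta)\le2\osc_\eta\phi(\zeta)+4B(|\zeta|-R)_+$.
In particular $\|\Delta(Z)\|_2\le C\delta$.

Now take new approximants $\tilde z$ at accuracy $\delta/L$, and set $\tilde x=\phi^-(\tilde z)$.
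Since $L\le C\delta^{-K}$, the resulting program has parameters of the required form.
For each coordinate $i$,
\begin{equation}\label{eq:sandwich}
|x_i-\tilde x_i|\le\Delta(\tilde z_i)+L|z_i-\tilde z_i|,
\end{equation}
and likewise in the limit.
Since $\Delta$ is $2L$-Lipschitz, $\|\Delta(Z^{\tilde z})\|_2\le C\delta$.
This proves the first half of \eqref{eq:approx}.
Theorem~\ref{thm:poly}(a), applied to the var $\Delta(\tilde z)^2$, gives
\[
\|\av{\Delta(\tilde z)^2}\|_p\le C\delta^2+C_p\delta^{-K}n^{-1/5}.
\]
This is at most $C_p\delta^2$ once $n$ exceeds a suitable power of $1/\delta$.
Together with \eqref{eq:sandwich}, it proves the second half of \eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
For each var $x$ of $\pi_0$ and each $\delta>0$, there is a var $\tilde x$ of a fixed Lipschitz program without Mean lines, on the same inputs and matrices, with $\|Z^x-Z^{\tilde x}\|_2\le\delta$.
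This follows by induction on the lines.
MatMul and LinComb lines are continuous in $L^2$.
At a Nonlin line, first approximate $\phi$ by a Lipschitz function in $L^2$ of the law of its limit arguments, and then approximate the arguments.

Fix $\delta$.
Fact~\ref{fact:fixed}, applied to $(x-\tilde x)^2$ in the joint program, gives $\limsup_n\max_x|x-\tilde x|_n\le\delta$ almost surely.
Let $\tilde y_n$ be obtained by running the new lines of $\pi_n$ on the $\tilde x$.
Induction on the new lines gives
\[
|y_n-\tilde y_n|_n\le\Lambda(y_n)\max_x|x-\tilde x|_n\quad\text{on }\cG,\qquad\|Z^{y_n}-Z^{\tilde y_n}\|_2\le\Lambda(y_n)\delta .
\]
Since $\Pr(\cG^c)\le e^{-7n}$, almost surely $\cG$ holds for all large $n$.
The program computing $\tilde y_n$ is Lipschitz and has arity $o(n)$, and the path norm of $\tilde y_n$ is bounded in $n$.
Theorem~\ref{thm:lip} with $p=\sqrt n$, Markov's inequality and Borel--Cantelli give $\av{\tilde y_n}-\E Z^{\tilde y_n}\to0$ almost surely.
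Hence, almost surely,
\[
\limsup_n|\av{y_n}-\E Z^{y_n}|\le2\delta\sup_n\Lambda(y_n).
\]
Let $\delta\to0$ along a sequence.
\end{proof}

\end{document}
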